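# The exact form of Darbo's theorem and some of its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much non-compactness a perturbation $\Phi$ may have before the equation $x=F(\Phi(x))$ ceases to be solvable. For an injective continuous $F$, the threshold is given by a minimax formula over paths. This yields a fixed point theorem strictly stronger than Darbo's, and an extension of Ricceri's existence results in small balls. We also show when Darbo's condition is necessary. For an arbitrary continuous $F$, his constant is the exact threshold for systems of two equations. For a maximal monotone operator $A$ on a reflexive space and $f_0$ interior to its range, the inclusion $f_0+\Psi(x)\in A(x)$ is solvable for all small Lipschitzian $\Psi$ if and only if, near $f_0$, $A^{-1}$ is Lipschitzian with respect to the measure of non-compactness.

&nbsp;

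Throughout, all Banach spaces are real and separable, and products carry the maximum norm. For a bounded set $E$, we denote by $\chi(E)$ the infimum of the numbers $r$ such that finitely many balls of radius $r$ of the ambient space cover $E$. For a bounded continuous map $G$ on a closed set, we put
$$[G]=\sup\left\{\frac{\chi(G(E))}{\chi(E)} : E \text{ bounded},\ \chi(E)>0\right\}\in[0,+\infty].$$
If $G$ is Lipschitzian with constant $L$ on the whole space, then $[G]\le L$.

A *path* is a continuous function on $[0,+\infty[$. A path $\xi$ *escapes* if there is no sequence $\tau_n\to+\infty$ such that $\{\xi(\tau_n)\}$ converges.

Let $X,Y$ be Banach spaces, $V\subset Y$ a non-empty closed bounded convex set, and $F:V\to X$ a bounded continuous map. We consider the equation
$$x=F(\Phi(x)),\tag{1}$$
where $\Phi$ takes values in $V$. When $F=A^{-1}$, it reads $A(x)=\Phi(x)$. The *radius of solvability* of $F$ is
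$$\operatorname{rad}(F)=\inf\{[\Phi] : \Phi:X\to V \text{ is continuous and (1) has no solution}\},$$
with $\inf\emptyset=+\infty$. Darbo's theorem ([3]) gives $\operatorname{rad}(F)\ge 1/[F]$.

Let $\Gamma(F)$ be the set of all paths $\gamma$ in $V$ such that $F\circ\gamma$ escapes. For $\gamma\in\Gamma(F)$, put
$$q(\gamma)=\sup_{I}\frac{\chi(\gamma(I))}{\chi(F(\gamma(I)))},$$
where $I$ runs over the unbounded subsets of $[0,+\infty[$. The denominators are positive since $F\circ\gamma$ escapes. Here is our main result:

**THEOREM 1.** - *The following assertions hold:*

*$(a_1)$ if $\Phi:\overline{F(V)}\to V$ is continuous and (1) has no solution, then, for each $\varepsilon>0$, there is $\gamma\in\Gamma(F)$ with $q(\gamma)\le(1+\varepsilon)[\Phi]$;*

*$(a_2)$ for each $\gamma\in\Gamma(F)$, there is a continuous $\Phi:X\to V$ for which (1) has no solution and, if $F$ is injective, $\Phi$ can be chosen with $[\Phi]\le q(\gamma)$.*

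*Consequently,*
$$\operatorname{rad}(F)\ \ge\ \inf_{\gamma\in\Gamma(F)}\ \sup_{I}\ \frac{\chi(\gamma(I))}{\chi(F(\gamma(I)))},\tag{2}$$
*with equality whenever $F$ is injective.*

The proof rests on two propositions. The first provides a continuous Galerkin scheme that almost does not increase $\chi$.

**PROPOSITION 1.** - *For each $\varepsilon\in\,]0,1[$, there are polytopes $Q_1\subset Q_2\subset\dots\subset V$ and a continuous map $R:V\times[1,+\infty[\,\to V$ such that:*

*$(b_1)$ $R(V\times[1,n])\subset Q_n$ for all $n$;*

*$(b_2)$ $R(y_j,\sigma_j)\to y$ whenever $y_j\to y$ and $\sigma_j\to+\infty$;*

*$(b_3)$ $\chi(R(E\times[1,+\infty[))\le(1+\varepsilon)\chi(E)$ for all $E\subset V$.*

PROOF. Let $Q_n$ be the convex hull of the first $n$ terms of a dense sequence in $V$. Put
$$d_n(y)=\operatorname{dist}(y,Q_n)+\frac1n,\qquad d_0=+\infty,$$
and define $d_\sigma$ for real $\sigma\ge1$ by linear interpolation. A partition of unity gives continuous maps $P_n:V\to Q_n$ with $\|P_n(y)-y\|\le d_n(y)$.

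For $s>0$, put $c(y,s)=P_n(y)$, where $n$ is the least integer with $d_n(y)\le s$. Thus $\|c(y,s)-y\|\le s$. Fix $N\ge\frac6\varepsilon\log_2\frac6\varepsilon$ and set
$$R(y,\sigma)=\frac1N\int_0^N c\big(y,2^u d_\sigma(y)\big)\,du .$$
This is a convex combination of the points $P_n(y)$. The coefficient of $P_n(y)$ is $1/N$ times the length of
$$[0,N]\cap\left[\log_2\frac{d_n(y)}{d_\sigma(y)},\ \log_2\frac{d_{n-1}(y)}{d_\sigma(y)}\right[ .$$
It is continuous in $(y,\sigma)$ and vanishes when $n-1\ge\sigma$. Hence $R$ is continuous and satisfies $(b_1)$. Since $\|R(y,\sigma)-y\|\le2^Nd_\sigma(y)$, we also have $(b_2)$.

Now let $r>\chi(E)$. Finitely many balls of radius $2r$ centered in $E$ cover $E$, so $d_m\le3r$ on $E$ for some $m$. Fix $y\in E$ and $\sigma\ge1$, and split the integral according to the value of $s=2^ud_\sigma(y)$:

- if $s\ge3r$, then $c(y,s)\in Q_m$;
- if $s\le\varepsilon r/2$, then $\|c(y,s)-y\|\le\varepsilon r/2$;
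- the remaining $u$ form a set of measure at most $\log_2(6/\varepsilon)$, on which $\|c(y,s)-y\|\le3r$.

Therefore $R(y,\sigma)$ lies within $\varepsilon r$ of $\operatorname{conv}(Q_m\cup E)$. As $\chi(\operatorname{conv}(Q_m\cup E))=\chi(E)$, we obtain $(b_3)$. △

The second proposition pushes all solutions to infinity along a path. In view of a later application, we state it for multifunctions. A path is *polygonal* if it is affine on each interval $[n,n+1]$.

**PROPOSITION 2.** - *Let $\gamma$ be a path in $V$, let $G:V\to2^X$ have non-empty values, and let $\varepsilon_n>0$ for $n\ge0$. Put*
$$C_n=G(\gamma([n,n+1])),\qquad D_n=G(\operatorname{conv}\gamma([0,n])),\qquad W_n=\{x:\operatorname{dist}(x,C_n)<\varepsilon_n\}.$$
*Assume that the family $\{W_n\}$ is locally finite, that $W_n\cap D_{n-1}=\emptyset$ for $n\ge1$, and that $W_n\cap W_m=\emptyset$ for $|n-m|\ge2$.*

*Then there is a continuous $\Phi:X\to\operatorname{conv}\gamma([0,+\infty[)$ such that $x\notin G(\Phi(x))$ for all $x\in X$. Moreover, $\Phi=\gamma(0)$ outside $\bigcup_nW_n$, and*
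$$\Phi(W_n)\subset\operatorname{conv}\big(\{\gamma(0)\}\cup\gamma([(n-3)^+,n+2])\big).\tag{3}$$
*If $\varepsilon_n=\varepsilon$ for all $n$, and $\gamma$ is polygonal with range of diameter at most $d$, then $\Phi$ is Lipschitzian with constant $8d/\varepsilon$.*

PROOF. Set
$$u_n(x)=\left(1-\frac{\operatorname{dist}(x,C_n)}{\varepsilon_n}\right)^+,\qquad u=\sup_nu_n,\qquad\lambda=\min\{1,(4u-1)^+\}.$$
Where $u(x)=0$, put $\Phi(x)=\gamma(0)$. Elsewhere, put
$$h(x)=\max\{n-3+4u_n(x):u_n(x)>0\},$$
$$\Phi(x)=(1-\lambda(x))\gamma(0)+\lambda(x)\gamma(h(x)^+).$$
On $W_n$, only $u_{n-1},u_n,u_{n+1}$ can be positive. So $n-3\le h\le n+2$ there, and (3) holds.

On the closed set $\{u_n\ge1/4\}$ we have
$$h=\max_{j\ge0,\ |j-n|\le1}(j-3+4u_j),$$
because a term with $u_j=0$ does not exceed the term with $j=n$. On the closed set $\{u\le1/4\}$, $\Phi$ is constant. These sets form a locally finite closed cover of $X$, so $\Phi$ is continuous.

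In the polygonal case, $\lambda$ and $h$ are Lipschitzian with constant $4/\varepsilon$ on each set $\{u_n\ge1/4\}$. Hence $\Phi$ has constant $8d/\varepsilon$ on each member of the cover. Every segment is covered by finitely many of these closed sets, so the same constant works on $X$.

Suppose now that $x\in G(\Phi(x))$. If $\lambda(x)=1$, let $j$ be the integer part of $h(x)^+$. Then $x\in C_j$, so $u_j(x)=1$ and $h(x)\ge j+1$, which is impossible. Thus $\lambda(x)<1$, that is, $u(x)<1/2$.

In particular $x\notin C_0$, and so $\Phi(x)\ne\gamma(0)$. This forces $u(x)>0$ and $h(x)>0$. Let $n$ be the largest index with $u_n(x)>0$. Since $u(x)<1/2$, we have $0<h(x)<n-1$. Hence $x\in D_{n-1}\cap W_n$, a contradiction. △

Notice that $C_n\subset D_{m-1}$ for $m\ge n+2$. Therefore the assumptions of Proposition 2 can be met in each of the following situations.

$(\alpha)$ *$G=F$, $\gamma\in\Gamma(F)$ and $C_n\cap\overline{D_{n-1}}=\emptyset$ for all $n\ge1$.* Here the $C_n$ form a locally finite family of compact sets. We take $\varepsilon_n\to0$, with $2\varepsilon_n$ less than the distance from $C_n$ to the closed set $\overline{D_{n-1}}\cup\bigcup_{|m-n|\ge2}C_m$, where $D_{-1}=\emptyset$.

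$(\beta)$ *$\operatorname{dist}(C_n,D_{n-1})\ge t>0$ for all $n\ge1$.* Here any constant $\varepsilon_n=\varepsilon\le t/3$ works.

PROOF OF THEOREM 1. We begin with $(a_1)$, assuming $\varepsilon<1$. With $R$ as in Proposition 1, set
$$T(y,\sigma)=R(\Phi(F(y)),\sigma),\qquad Z=\{(y,\sigma)\in V\times[1,+\infty[\ :y=T(y,\sigma)\}.$$
By $(b_1)$, each set $Z_n=Z\cap(V\times[n,n+1])$ is compact. Cover $Z_n$ by finitely many convex, relatively open subsets of $V\times[1,+\infty[$ on which
$$n-1<\sigma<n+2,\qquad\|y-T(y,\sigma)\|<\frac1n .$$
Take all these sets, each labelled by its $n$, as the vertices of a graph, two vertices being adjacent when the sets meet. Every vertex has finite degree.

We use the following theorem of Browder ([2]): if $Q$ is a polytope and $T:Q\times[a,b]\to Q$ is continuous, then $\{(y,\sigma):y=T(y,\sigma)\}$ has a connected subset meeting both $Q\times\{a\}$ and $Q\times\{b\}$. Thus, for every $n$, some connected subset of $Z$ joins the levels $\sigma=1$ and $\sigma=n$.

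Only finitely many of our sets meet the level $\sigma=1$, so the graph has an infinite connected component. By König's lemma, it contains an infinite sequence of distinct, consecutively adjacent vertices. Pick a point in each consecutive intersection and join these points by segments. We obtain a path $(\gamma(\tau),\sigma(\tau))$ such that, as $\tau\to+\infty$,
$$\sigma(\tau)\to+\infty,\qquad\gamma(\tau)-R\big(\Phi(F(\gamma(\tau))),\sigma(\tau)\big)\to0.\tag{4}$$

Suppose that $\tau_j\to+\infty$ and $F(\gamma(\tau_j))\to x$. By (4) and $(b_2)$, we get $\gamma(\tau_j)\to\Phi(x)$. Hence $x=F(\Phi(x))$, against the assumption. So $\gamma\in\Gamma(F)$.

If the difference of two bounded paths tends to $0$, their images of any set $I$ have the same measure $\chi$. Thus (4) and $(b_3)$ give, for each unbounded $I$,
$$\chi(\gamma(I))\le(1+\varepsilon)\chi\big(\Phi(F(\gamma(I)))\big)\le(1+\varepsilon)[\Phi]\,\chi(F(\gamma(I))),$$
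which proves $(a_1)$.

We turn to $(a_2)$. The path $F\circ\gamma$ eventually leaves each compact set. So there are $0=\tau_0<\tau_1<\dots\to+\infty$ such that $F(\gamma([\tau_n,+\infty[))$ misses the compact set $F(\overline{\operatorname{conv}}\,\gamma([0,\tau_{n-1}]))$. After a reparametrization taking $\tau_n$ to $n$, we are in situation $(\alpha)$, and Proposition 2 provides $\Phi$.

Now let $F$ be injective. This time we use a fine subdivision. By continuity, there are $0=\tau_0<\tau_1<\dots\to+\infty$ and convex, relatively open sets $O_n\subset V$ with
$$\gamma([\tau_n,\tau_{n+1}])\subset O_n,\qquad\operatorname{diam}O_n+\operatorname{diam}F(O_n)\to0.$$
Since $\Gamma(F)\neq\emptyset$, the convex set $V$ is infinite-dimensional, and so is each of its non-empty relatively open subsets. Hence we can choose affinely independent points $v_0\in O_0$ and $v_n\in O_{n-1}\cap O_n$ for $n\ge1$.

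The polygonal path with vertices $v_n$ belongs to $\Gamma(F)$, because $[v_n,v_{n+1}]\subset O_n$. The segment $[v_n,v_{n+1}]$ misses $\operatorname{conv}\{v_0,\dots,v_{n-1}\}$. So, by injectivity, this path is in situation $(\alpha)$. Let $\Phi$ be the map given for it by Proposition 2.

Fix a bounded $E\subset X$ and put $J=\{n:W_n\cap E\ne\emptyset\}$. If $J$ is finite, then $\Phi(E)$ is relatively compact by (3). Otherwise, let $I=\{\tau_n:n\in J\}$. As $n\to\infty$ in $J$, we have
$$\max_{|j-n|\le3}\|v_j-\gamma(\tau_n)\|\to0,\qquad\operatorname{dist}(F(\gamma(\tau_n)),E)\le\operatorname{diam}F(O_n)+\varepsilon_n\to0.$$
Together with (3), these relations give
$$\chi(\Phi(E))\le\chi(\gamma(I))\le q(\gamma)\,\chi(F(\gamma(I)))\le q(\gamma)\,\chi(E).$$
Hence $[\Phi]\le q(\gamma)$. △

**REMARK 1.** - Solvability under perturbations with small measure of non-compactness is the subject of the theory of epi maps ([6], [14]). For the identity of a ball, the least non-compactness of a fixed point free map is studied in [1]. Theorem 1 computes the threshold for each individual injective $F$.

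Shifting along a closed ray is Klee's idea ([8]), and the cone over a polygonal path comes from Lin and Sternfeld ([9]). Both treat the case where $F$ is the identity. Following a path of ever finer approximate fixed points goes back to Eaves ([5]). The theory of $A$-proper maps ([11]) requires every Galerkin sequence to cluster, whereas the proof of $(a_1)$ needs only one clustering sequence on one path.

We do not claim equality in (2) for non-injective $F$. However, if $C:Y\to\ell_2$ is compact, linear and injective, the right-hand side of (2) is the same for $F$ and for $y\mapsto(F(y),Cy)$. So it is always the exact radius of the latter map.

We first apply Theorem 1 to existence. Darbo's inequality need not hold on all sets: one sequence on each escaping path is enough.

**THEOREM 2.** - *Let $K\subset X$ be a non-empty closed bounded convex set, let $T:K\to K$ be continuous and let $0\le k<1$. Assume that, for each escaping path $\gamma$ in $K$, there is a sequence $\tau_n\to+\infty$ such that*
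$$\chi(\{T(\gamma(\tau_n))\})\le k\,\chi(\{\gamma(\tau_n)\}).\tag{5}$$
*Then $T$ has a fixed point.*

PROOF. Suppose not, and choose $\varepsilon>0$ with $k(1+\varepsilon)<1$. Apply $(a_1)$ with $F=T$ and $\Phi$ the identity. The resulting path $\gamma$ escapes, since $T\circ\gamma$ does. It satisfies $0<\chi(\gamma(I))\le(1+\varepsilon)\chi(T(\gamma(I)))$ for all unbounded $I$, which contradicts (5). △

**REMARK 2.** - Theorem 2 applies when $T=G+\Theta$, where $[G]<1$ and $\Theta$ is a continuous map whose range contains no escaping path. For example, on the unit ball of $\ell_2$, let
$$\Theta(y)=\sum_n\sqrt{\Big(y_n-\sup_{j\ne n}|y_j|\Big)^+}\;e_n.\tag{6}$$
At most one term is non-zero, so $\|\Theta(y)-\Theta(z)\|\le2\|y-z\|^{1/2}$ and the range lies in $\bigcup_n[0,e_n]$. A path in this set either returns to $0$ at arbitrarily large times or eventually stays in one segment. Hence it does not escape. Yet $\Theta(re_n)=\sqrt r\,e_n$, so $[\Theta]=+\infty$ on every ball centered at $0$.

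Next come variational inequalities and best approximation in small balls. In a Hilbert space $H$, let $B_r$ and $S_r$ be the closed ball and the sphere of radius $r$ centered at $0$.

**THEOREM 3.** - *Let $\Phi:B_\rho\to H$ be bounded and continuous, with $\Phi(0)\ne0$, and let $L>0$. Assume that, for each escaping path $\gamma$ in $B_\rho$, there is a sequence $\tau_n\to+\infty$ with $\chi(\{\Phi(\gamma(\tau_n))\})\le L\chi(\{\gamma(\tau_n)\})$. Then, for all sufficiently small $r>0$, there are $x^*,u^*\in S_r$ such that*
$$\langle\Phi(x^*),x^*-x\rangle<0\quad\text{for all }x\in B_r\setminus\{x^*\}$$
*and*
$$\|\Phi(u^*)-u^*\|=\operatorname{dist}(\Phi(u^*),B_r).$$

PROOF. Put $m=\|\Phi(0)\|/2$. Take $r<\min\{\rho,m,m/L\}$ so small that $\|\Phi\|\ge m$ on $B_r$. The map $P(y)=ry/\max\{\|y\|,m\}$ is Lipschitzian on $H$ with constant $r/m$. So Theorem 2 applies on $B_r$ to $-P\circ\Phi$ and to $P\circ\Phi$. The respective fixed points satisfy
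$$x^*=-r\frac{\Phi(x^*)}{\|\Phi(x^*)\|},\qquad u^*=r\frac{\Phi(u^*)}{\|\Phi(u^*)\|},$$
and have the required properties. △

**REMARK 3.** - These conclusions were proved by Ricceri in [12] for $C^{1,1}$ maps, together with uniqueness and Minty type inequalities, which we do not claim here. His results prompted the question of what exactly replaces compactness. Theorem 3 also covers, for instance, the sum of (6) and a Lipschitzian map not vanishing at $0$.

Even without its estimates, Theorem 1 characterizes the fixed point property:

**THEOREM 4.** - *Let $M$ be a separable, completely metrizable absolute retract. Then every continuous self-map of $M$ has a fixed point if and only if $M$ contains no escaping path.*

PROOF. Embed $M$ as a closed bounded subset of a separable Banach space, and let $F$ be a retraction of $V=\overline{\operatorname{conv}}\,M$ onto $M$. If a continuous $\Phi:M\to M$ has no fixed point, $(a_1)$ gives the escaping path $F\circ\gamma$ in $M$. Conversely, an escaping path in $M$ belongs to $\Gamma(F)$, and $(a_2)$ gives the fixed point free map $F\circ\Phi|_M$. △

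**REMARK 4.** - The necessity is essentially the classical argument of [8]. For contractible polyhedra, the corresponding characterization is due to Okhezin ([10]).

We now pass to converses of Darbo's theorem. When two copies of (1) are coupled, his constant is exact for every $F$, injective or not.

**THEOREM 5.** - *Let $k>0$. For a continuous $\Phi=(\Phi_1,\Phi_2):X^2\to V^2$, consider the system*
$$x_1=F(\Phi_1(x_1,x_2)),\qquad x_2=F(\Phi_2(x_1,x_2)).\tag{7}$$
*If $k[F]<1$, then (7) is solvable whenever $[\Phi]\le k$. If $k[F]>1$, then (7) has no solution for some Lipschitzian $\Phi$ with $[\Phi]\le k$, and also for some $\Phi$ with Lipschitz constant at most $48k$. In particular,*
$$\operatorname{rad}(F\times F)=\frac1{[F]},$$
*and (7) is solvable for all $\Phi$ with sufficiently small Lipschitz constant if and only if $[F]<+\infty$.*

PROOF. The first assertion is Darbo's theorem for $\Phi\circ(F\times F)$ on $V^2$.

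Let $k[F]>1$. There are $E\subset V$ and $r,t>0$ with $\chi(E)<r<kt$ and $t<\chi(F(E))$. Covering $E$ by finitely many balls, we find a ball $B$ of radius $r$ with $\chi(F(V\cap B))>t$.

Let $\{z_n\}$ be dense in $X$. No compact set is within distance $t$ of every point of $F(V\cap B)$. So we can choose $y_0,y_1,\dots\in V\cap B$ with
$$\operatorname{dist}\big(F(y_n),\ F(\operatorname{conv}\{y_0,\dots,y_{n-1}\})\cup\{z_1,\dots,z_n\}\big)>t\qquad(n\ge1).\tag{8}$$
Put $v_0=(y_0,y_0)$. Obtain $v_n$ from $v_{n-1}$ by putting $y_n$ in the first place if $n$ is even, and in the second place if $n$ is odd. Then one coordinate equals $y_n$ on the whole segment $[v_n,v_{n+1}]$.

By (8), the polygonal path with vertices $v_n$ is in situation $(\beta)$ for $G=F\times F$. So, for each $\varepsilon\le t/3$, Proposition 2 gives $\Phi:X^2\to(V\cap B)^2$, with Lipschitz constant $16r/\varepsilon$, for which (7) has no solution. For $\varepsilon=t/3$, this constant is less than $48k$.

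It remains to estimate $[\Phi]$. Let $E'\subset X^2$ be bounded. If it meets only finitely many $W_n$, then $\Phi(E')$ is relatively compact. Otherwise $\chi(E')\ge t-\varepsilon$, since each point of $W_n$ has a coordinate at distance greater than $t-\varepsilon$ from $z_1,\dots,z_n$. As $\chi(\Phi(E'))\le r$, we get $[\Phi]\le r/(t-\varepsilon)$, which is at most $k$ for small $\varepsilon$. △

**REMARK 5.** - Two equations are really needed, even for homeomorphic embeddings. On the unit ball of $\ell_2$, let $F(y)=(y,\Theta(y))$, with $\Theta$ as in (6). Along any path, $\Theta$ converges on some sequence of times tending to $+\infty$. Hence $q(\gamma)=1$ for every $\gamma\in\Gamma(F)$, and $\Gamma(F)$ contains the polygonal path with vertices $e_n$. By Theorems 1 and 5,
$$\operatorname{rad}(F)=1,\qquad\operatorname{rad}(F\times F)=0.$$

Monotonicity rules out this phenomenon. The next result concerns a single inclusion, and assumes neither continuity nor single-valuedness.

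**THEOREM 6.** - *Let $X$ be reflexive, let $A:X\to2^{X^*}$ be maximal monotone and let $f_0\in X^*$. For $L,k>0$, consider the assertions:*

*$(i_L)$ there is a closed ball $V$ centered at $f_0$ such that the inclusion $\Phi(x)\in A(x)$ is solvable for every $\Phi:X\to V$ which is Lipschitzian with constant $L$;*

*$(ii_k)$ there is a closed ball $V\subset A(X)$ centered at $f_0$ such that $A^{-1}(V)$ is bounded and $\chi(A^{-1}(E))\le k\chi(E)$ for all $E\subset V$.*

*Then $(ii_k)$ implies $(i_L)$ for every $L<1/k$, and $(i_L)$ implies $(ii_k)$ with $k=10^4/L$.*

PROOF. Put $G=A^{-1}$. It has closed graph and convex values.

Assume $(ii_k)$ and $kL<1$. The sets $K_0=\overline{\operatorname{conv}}\,G(V)$ and $K_{n+1}=\overline{\operatorname{conv}}\,G(\Phi(K_n))$ decrease, and $\chi(K_n)\to0$. Their intersection is non-empty, compact, convex and invariant under $G\circ\Phi$. The Kakutani–Fan–Glicksberg theorem then gives a solution.

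Now assume $(i_L)$, and let $\eta$ be the radius of $V$. Constant maps show that $V\subset A(X)$. A monotone operator is locally bounded in the interior of its domain ([13]). So, decreasing $\eta$, we may suppose that $\Delta=\operatorname{diam}G(V)$ is finite.

We will use the following normalization twice. Suppose that
$$f_n\in V,\quad x_n\in G(f_n),\quad f_n\rightharpoonup f,\quad x_n\rightharpoonup x,\quad\|x_n-x\|\to\ell>0.$$
Translating the graph of $A$ and the ball $V$, we may assume $f=0$ and $x=0$. Take norming functionals of the $x_n$, pass to a weakly convergent subsequence, subtract its limit and divide by $2$. This gives $g_n\rightharpoonup0$ with $\|g_n\|\le1$ and $g_n(x_n)\to\ell/2$. Both $\{g_n\}$ and $\{x_n\}$ are weakly null. So, for any prescribed $\delta>0$, a further subsequence satisfies
$$g_n(x_n)\ge\frac\ell2-\delta,\qquad\|x_n\|\le\ell+\delta,\qquad|g_n(x_m)|\le\delta\quad(n\ne m).\tag{9}$$

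*Step 1: $G$ maps compact subsets of $\operatorname{int}V$ to relatively compact sets.* If not, we obtain the situation above with $\|f_n\|\to0$ and $0\in\operatorname{int}V$. Take $\delta=\ell/10$. Choose $\mu\in\,]0,L\delta/3]$ such that $V$ contains the ball of radius $\mu$ about $0$. Passing to a subsequence, assume also that
$$\Delta\|f_n\|<2^{-n-1}\mu\delta\qquad(n\ge1).$$
The function
$$\theta(y)=\sum_{n\ge1}2^{-n}\Big(1-\delta^{-1}\sup_{j\ge n}|g_j(y)|\Big)^+$$
maps $X$ into $]0,1]$ and has Lipschitz constant $1/\delta$. Let $\beta:\,]0,1]\to V$ satisfy $\beta(2^{-n})=2^{-n}\mu g_{n+1}$ for $n\ge0$, and be affine between these points. It has Lipschitz constant $3\mu$. Thus $(i_L)$ applies to $\Phi=\beta\circ\theta$ and gives $y\in G(\Phi(y))$.

Let $n\ge1$ be such that $2^{-n}<\theta(y)\le2^{1-n}$. One of the first $n$ terms of the series is positive, so $|g_j(y)|<\delta$ for all $j\ge n$. Moreover, $\Phi(y)=p_ng_n+p_{n+1}g_{n+1}$ with non-negative coefficients, and the larger of them, say $p_j$, is at least $2^{-n-1}\mu$. By monotonicity and (9),
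$$0\le\langle\Phi(y)-f_j,y-x_j\rangle\le p_j\Big(4\delta-\frac\ell2\Big)+\Delta\|f_j\|=-p_j\delta+\Delta\|f_j\|<0,$$
a contradiction.

*Step 2: the estimate.* Let $E$ lie in the closed ball of radius $\eta/40$ about $f_0$. Suppose that
$$0<t<\chi(G(E)),\qquad\chi(E)<r\le\eta/30 .$$
Some $E'\subset E$ lies in a ball of radius $r$ and satisfies $\chi(G(E'))>t$. Choose $f_n\in E'$ and $x_n\in G(f_n)$, with $x_n$ at distance greater than $t$ from the first $n$ terms of a dense sequence in $X$.

After passing to a subsequence and normalizing, we have $\ell\ge t$ and $\|f_n\|\le2r$, and the closed ball of radius $16r$ about $0$ lies in $\operatorname{int}V$. Arrange (9) with $(34r+1)\delta\le r\ell/5$.

Weakly null sequences of functionals tend to $0$ uniformly on compact sets. So, by Step 1, we can extract inductively a subsequence, indexed from $0$, such that, with $v_n=16rg_n$,
$$|g_n|\le\delta\ \text{ and }\ |f_n|\le\delta\quad\text{on }D_{n-1}=G(\operatorname{conv}\{v_0,\dots,v_{n-1}\}).$$
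Let $v\in[v_n,v_{n+1}]$, $y\in G(v)$ and $z\in D_{n-1}$. Choose $j\in\{n,n+1\}$ such that $v_j$ has weight at least $1/2$ in $v$. By monotonicity and (9),
$$\langle v-f_j,y-z\rangle\ge\langle v-f_j,x_j-z\rangle\ge(4r\ell-16r\delta)-2r(\ell+\delta)-(16r+1)\delta\ge\frac95r\ell .$$
Since $\|v-f_j\|\le18r$, it follows that $\|y-z\|\ge t/10$.

The polygonal path with vertices $v_n$ is therefore in situation $(\beta)$. Proposition 2, with $d=32r$ and $\varepsilon=t/30$, gives $\Phi:X\to V$ with Lipschitz constant $7680r/t$ for which the inclusion has no solution. Hence $7680r/t>L$. Letting $r\to\chi(E)$ and $t\to\chi(G(E))$, we obtain $(ii_k)$ on the ball of radius $\eta/40$. △

**REMARK 6.** - The first implication is the known multivalued form of Darbo's theorem ([7]). The content of Theorem 6 is the converse. The constants $48$ and $10^4$ have not been optimized.

Theorem 6 is an analogue, for mere existence, of the radius theorem for metric regularity of Dontchev, Lewis and Rockafellar ([4]). It applies to normal cones $N_K$, hence to variational inequalities on arbitrary closed convex sets. In a Hilbert space, it applies to $I+N_K$, hence to best approximation. Since $A$ need not be a subdifferential, it also covers the maximal monotone operators of convex-concave saddle point problems.

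We close with a consequence for the $p$-Laplacian.

**THEOREM 7.** - *Let $\Omega\subset{\bf R}^N$ be a non-empty bounded open set, let $1<p<+\infty$ and let $f\in W^{-1,p'}(\Omega)$. The following are equivalent:*

*$(i)$ there is $\varepsilon>0$ such that $-\Delta_pu=f+\Psi(u)$ has a solution in $W^{1,p}_0(\Omega)$ for every $\Psi:W_0^{1,p}(\Omega)\to W^{-1,p'}(\Omega)$ whose supremum norm and Lipschitz constant are at most $\varepsilon$;*

*$(ii)$ $p\le2$.*

PROOF. Use the norm $\|u\|=\|\nabla u\|_p$. The operator $A=-\Delta_p$ is a maximal monotone bijection with $\|A(u)\|=\|u\|^{p-1}$. If $p\le2$, the classical inequality
$$\langle A(u)-A(v),u-v\rangle\ge c_p\|u-v\|^2(\|u\|+\|v\|)^{p-2}$$
shows that $A^{-1}$ is Lipschitzian on bounded sets. So Theorem 6 gives $(i)$.

Let $p>2$ and $u=A^{-1}(f)$. Given $t>0$, take $w_n\in C_c^\infty(\Omega)$ with disjoint supports and $\|w_n\|=t$. The numbers $s_n=\|\nabla u\|_{L^p(\operatorname{supp}w_n)}$ tend to $0$, and
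$$\|A(u+w_n)-f\|\le(t+s_n)^{p-1}+s_n^{p-1}.$$
After discarding finitely many terms, $E=\{A(u+w_n)\}$ lies in the ball of radius $2t^{p-1}$ about $f$, while $\chi(A^{-1}(E))\ge t/2$. Letting $t\to0$, we see that $(ii_k)$ fails for every $k$. By Theorem 6, $(i)$ fails. △

&nbsp;

**References**

[1] J. APPELL, N. A. ERZAKOVA, S. FALCON SANTANA and M. VÄTH, *On some Banach space constants arising in nonlinear fixed point and eigenvalue theory*, Fixed Point Theory Appl., **2004** (2004), 317-336.

[2] F. E. BROWDER, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., **4** (1960), 183-191.

[3] G. DARBO, *Punti uniti in trasformazioni a codominio non compatto*, Rend. Sem. Mat. Univ. Padova, **24** (1955), 84-92.

[4] A. L. DONTCHEV, A. S. LEWIS and R. T. ROCKAFELLAR, *The radius of metric regularity*, Trans. Amer. Math. Soc., **355** (2003), 493-517.

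[5] B. C. EAVES, *Homotopies for computation of fixed points*, Math. Programming, **3** (1972), 1-22.

[6] M. FURI, M. MARTELLI and A. VIGNOLI, *On the solvability of nonlinear operator equations in normed spaces*, Ann. Mat. Pura Appl., **124** (1980), 321-343.

[7] C. J. HIMMELBERG, J. R. PORTER and F. S. VAN VLECK, *Fixed point theorems for condensing multifunctions*, Proc. Amer. Math. Soc., **23** (1969), 635-641.

[8] V. KLEE, *Some topological properties of convex sets*, Trans. Amer. Math. Soc., **78** (1955), 30-45.

[9] P. K. LIN and Y. STERNFELD, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc., **93** (1985), 633-639.

[10] V. P. OKHEZIN, *On the fixed-point theory for non-compact maps and spaces. I*, Topol. Methods Nonlinear Anal., **5** (1995), 83-100.

[11] W. V. PETRYSHYN, *On the approximation-solvability of equations involving A-proper and pseudo-A-proper mappings*, Bull. Amer. Math. Soc., **81** (1975), 223-312.

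[12] B. RICCERI, *An improvement of a saddle point theorem and some of its applications*, arXiv preprint, January 2021.

[13] R. T. ROCKAFELLAR, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J., **16** (1969), 397-407.

[14] E. U. TARAFDAR and H. B. THOMPSON, *On the solvability of nonlinear noncompact operator equations*, J. Austral. Math. Soc. Ser. A, **43** (1987), 103-126.
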